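# Lower Bounds on the Black-Box Search for a Finite Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program is solved exactly by one perturbed problem once the perturbation parameter falls below a threshold that depends on the data. We ask how many perturbed problems must be solved when only their solutions can be seen. The feasible set is an unknown polytope in the unit ball of $\mathbb R^n$ with at most $m$ constraints, where $m>n\ge2$. The parameters may follow any adaptive rule. Each perturbation function comes from an arbitrary finite list of differentiable strictly convex functions, or is a proximal term of bounded condition centered at an earlier iterate. We show that every deterministic method of this kind needs at least $(n-1)(m-n)$ perturbed problems in the worst case, even if it is told the optimal value. Without the optimal value, the proximal point algorithm needs at least $2(n-1)(m-n)-1$ steps in the worst case under every deterministic parameter rule. Both bounds are asymptotically exact as $n$ and $m/n$ grow.

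**Key words.** Finite perturbation, exact regularization, proximal point algorithm, oracle complexity

**Abbreviated title.** Search for a Finite Perturbation

## 1 Introduction

This work starts from the words "sufficiently small" in the finite perturbation property. Mangasarian and Meyer [10] showed that adding a sufficiently small multiple of a convex function to the objective of a linear program selects an exact solution. Ferris and Mangasarian [4] extended this to convex programs and applied it to one-step termination of the proximal point algorithm, whose finite termination is treated in [12, 3]. These results give no value for the parameter. We determine, to leading order, how many trials it takes to reach one when the constraints are hidden.

The known descriptions of the threshold need information that such a search lacks. Friedlander and Tseng [6] express it through a multiplier of the problem of minimizing the perturbation over the solution set. González-Sanz and Nutz [8] express it through all the vertices of the polytope. Friedlander, Kubal, Plan and Scott [5] estimate it for Gaussian costs. Woodstock [13] reduces linear minimization over a polytope to one projection and notes that the required parameter may be unknown. Regularization paths can have exponentially many pieces [7], but this does not constrain a method that may skip pieces. We know of no earlier lower bound that holds for all adaptive parameter rules and grows with the product of the dimension and the number of constraints.

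Our proofs use a resisting oracle in the sense of [11]. Monotone paths of essentially the length we use appear in Klee's early lower bound for the simplex method [9]. Stretching a polytope so that a metric rule follows a prescribed path is a device of [7, 1]. The new point is that one constraint can be adjusted $n-1$ times, each time defeating a further trial while leaving every earlier answer **exactly** unchanged. We also give upper bounds, to show that the lower bounds are asymptotically exact. They rest on a count of affinely independent points per facet that is familiar from geometric probing [2].

Section 2 contains the construction and treats methods that are told the optimal value. Section 3 treats methods that are not.

The problem under study is

$$\underset{x\in S}{\text{minimize}}\quad f(x):=\langle c,x\rangle \tag{1}$$

where $c\ne0$ and $S$ is a nonempty polytope in the closed unit ball $B$ of $\mathbb R^n$, given by at most $m$ inequalities with nonzero normals. Except in Proposition 8, $m>n\ge2$. A **trial** is a pair $(\epsilon,\psi)$, where $\epsilon>0$ and $\psi:\mathbb R^n\to\mathbb R$ is differentiable and strictly convex. Its **answer** is the unique minimizer of $f+\epsilon\psi$ over $S$.

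A **method** knows $c$, $m$ and $n$, and chooses its $k$th trial as an arbitrary function of the earlier answers $x^1,\dots,x^{k-1}$. Its **cost** on (1) is the first $k$ for which $x^k$ solves (1), or $\infty$ if there is none. A method is **admissible** if there are a finite list $\Theta$ and a number $\kappa\ge1$, fixed in advance, with the following property. Each $\psi$ it uses either belongs to $\Theta$, or is minimized over $\mathbb R^n$ at an earlier answer $y$, called its **center**, and satisfies

$$\|\nabla\psi(x)\|\,\|x-y\|\le\kappa\,\langle\nabla\psi(x),x-y\rangle\qquad\forall x\in B. \tag{2}$$

Inequality (2) holds with $\kappa=L/\mu$ if $\psi$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Admissible methods therefore include, under any parameter rule:

- the scheme $f+\epsilon\theta$ of [4] with differentiable strongly convex $\theta$;
- the proximal point algorithm, with restarts and with variable metrics of bounded condition number;
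- any sequence of projections onto $S$ of points $y-c/\epsilon$, where $y$ is an earlier answer or lies in a prescribed finite grid, however fine.

Our lower bounds do not cover methods that see constraints or multipliers. Nor do they cover new centers computed to unlimited precision, such as exact averages or extrapolations of answers.

As for notation, $\|\cdot\|$ is the Euclidean norm and superscripts index vectors. We call $f(x)$ the **height** of $x$. The **run** of a segment joining points $x,w$ of different heights is its displacement per unit height,

$$D(x,w):=\frac{x-w}{f(x)-f(w)}.$$

An $n$-dimensional polytope is simple if every vertex lies on exactly $n$ facets. We put $N:=(n-1)(m-n)-1$.

## 2 Finite perturbation with the optimal value

We first describe polytopes on which all answers are confined to two polygonal paths. Fix $\Theta$, $\kappa$ and a unit vector $e$ orthogonal to $c$. By strict convexity, $\langle\nabla\theta(\cdot),e\rangle$ vanishes at most once on the line $\mathbb Re$. Hence some $a\in\operatorname{int}B$ has $\langle\nabla\theta(a),e\rangle\ne0$ for all $\theta\in\Theta$.

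Let $U\subseteq B$ be an open ball about $a$. Let $K$ be the cone generated by the unit vectors within distance $r$ of $e$, where $0<r\le1/(3\kappa)$. It is closed, convex and pointed. Take $U$ and $r$ so small that every $\theta\in\Theta$ either **pulls right**, meaning

$$\langle\nabla\theta(x),d\rangle<0\qquad\forall x\in U,\ \forall d\in K\setminus\{0\},$$

or **pulls left**, meaning the same with $-K$ in place of $K$. Write $x\succeq w$ for $x-w\in K$ and $x\succ w$ for $x-w\in\operatorname{int}K$.

A **funnel** is a simple $n$-dimensional polytope $S\subset U$, with least height $h$ and greatest height $H$, that has three properties.

**(F1)** Its optimal vertices form a chain $b^1\succ\dots\succ b^q$ and lie in a common facet $F$, which is a simplex.

**(F2)** Its other vertices are divided into two sequences, each starting at height $H$ and strictly decreasing in height. Appending $b^1$ to the first and $b^q$ to the second gives two polygonal lines, the **right path** and the **left path**. From the top down, the runs of successive segments satisfy $0\prec u^1\prec u^2\prec\cdots$ on the right path and $0\succ u^1\succ u^2\succ\cdots$ on the left path.

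**(F3)** For each optimal vertex $b$, the runs $D(w,b)$ to its nonoptimal neighbors $w$ form a chain under $\succ$.

Replacing $K$ by $-K$ exchanges left and right, so we state results for the right path only. Let $\gamma(t)$ be its point of height $t$.

**Lemma 1** *If $S$ is a funnel, $x\in S$ and $f(x)\le t\le H$, then $\gamma(t)\succeq x$.*

**Proof** By (F2), every point of the left path is $\preceq b^q$, and every point of the right path is $\succeq b^1$. With (F1), this gives $w\preceq\gamma(f(w))$ for every vertex $w$.

Let $p$ satisfy $\langle p,d\rangle\ge0$ for all $d\in K$. By (F2), the function $\langle p,\gamma(\cdot)\rangle$ is concave and nondecreasing. Writing $x=\sum_i\lambda_iw^i$ as a convex combination of vertices, we obtain

$$\langle p,x\rangle\le\sum_i\lambda_i\langle p,\gamma(f(w^i))\rangle\le\langle p,\gamma(f(x))\rangle\le\langle p,\gamma(t)\rangle .$$

Since this holds for every such $p$ and $K$ is a closed convex cone, $\gamma(t)-x\in K$. ∎

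We say that a trial $(\epsilon,\psi)$ **belongs to the right path** in two cases. In the first, $\psi\in\Theta$ pulls right, and we put $T:=H$. In the second, $\psi$ satisfies (2) with center $y$ on the right path, and we put $T:=f(y)$. Such a trial reduces to a problem in one variable.

**Lemma 2** *Let $(\epsilon,\psi)$ belong to the right path of a funnel $S$.*

*(i) If $x\in S$, $f(x)\le T$ and $x$ is not the center, then $\langle\nabla\psi(x),d\rangle<0$ for all $d\in K\setminus\{0\}$.*

*(ii) The function $g(t):=t+\epsilon\psi(\gamma(t))$ is convex on $[h,T]$ and has a unique minimizer $t^*$ there. The answer is $\gamma(t^*)$.*

**Proof** (i) For $\psi\in\Theta$ this is the definition. Otherwise, $v:=(y-x)/\|y-x\|$ lies in $K$ by Lemma 1, and $\nabla\psi(x)\neq0$. A unit vector $d\in K$ satisfies $\|d-v\|\le2/(3\kappa)$. Hence by (2)

$$\langle\nabla\psi(x),d\rangle\le\Big(-\frac1\kappa+\frac2{3\kappa}\Big)\|\nabla\psi(x)\|<0 .$$

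(ii) Let $x\in S$ and $f(x)\le t\le T$. By Lemma 1, part (i) and the vanishing of $\nabla\psi$ at the center,

$$\psi(x)\ge\psi(\gamma(t))+\langle\nabla\psi(\gamma(t)),x-\gamma(t)\rangle\ge\psi(\gamma(t)).$$

Thus $\psi(\gamma(t))=\min\{\psi(x)\mid x\in S,\ f(x)\le t\}$, which is convex in $t$.

The answer has height at most $T$, because a center is better than any higher point. The point of the right path at the height of the answer is at least as good as the answer. The remaining claims follow from uniqueness of the answer. ∎

Let $w$ be a nonoptimal vertex of the path to which a trial belongs, with $f(w)\le T$. Let $u$ be the run of the segment just below $w$. The trial is **stopped at $w$** if

$$1+\epsilon\langle\nabla\psi(w),u\rangle<0. \tag{3}$$

The left side is the left derivative of $g$ at $f(w)$. So the answer to a stopped trial is the best point of the path between heights $f(w)$ and $T$. It is nonoptimal, and it does not depend on the lower part of the path as long as (3) holds.

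Next we define two ways of changing a funnel. Each optimal vertex $b$ has exactly one edge outside $F$, and by (F1) this edge is not horizontal. Let $b(t)$ be the point of height $t$ on the line of that edge.

To **slide** the optimal vertices to given heights near $h$, replace the hyperplane of $F$ by the hyperplane through the corresponding points $b^i(t_i)$ and the nonoptimal vertices of $F$. Since $F$ is a simplex, this is a small change of one constraint. Since $S$ is simple, the combinatorial type is preserved and no other vertex moves. For $t<s$, both near $h$, the moves are as follows.

- **Tilt** (when $q\ge2$). A right tilt slides $b^1$ to height $s$ and the other optimal vertices to height $t$. A left tilt does the same with $b^q$ in place of $b^1$.
- **Cut** (when $q=1$). Slide $b^1$ to height $t$, then add the constraint $f(x)\ge s$.

**Lemma 3** *If $t<s$ are sufficiently close to $h$, each move produces a funnel. The nonoptimal vertices of $S$ keep their positions and their places on the paths. As $s,t\to h$, the run just below each of them tends to its former value. Moreover:*

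*(i) A right tilt keeps the number of facets, lowers $q$ by one and gives least height $t$. The new right path ends with $b^1(s),b^2(t)$.*

*(ii) A cut adds one facet, gives $q=n$ and gives least height $s$. If $t=h$, both paths are merely shortened.*

**Proof** Inclusion in $U$, strict inequalities between heights and relations $\succ$ all survive small changes. So only the new relations need checking.

(i) The new run on the right path is $u=D(b^1(s),b^2(t))$. The run $u'$ before it stays bounded as $s,t\to h$, so

$$(s-t)(u-u')\to b^1-b^2\in\operatorname{int}K .$$

Hence $u\succ u'$, which gives (F2). Each remaining optimal vertex $b^i(t)$ gains exactly one nonoptimal neighbor, namely $b^1(s)$. We have

$$(s-t)D(b^1(s),b^i(t))\to b^1-b^i\in\operatorname{int}K,$$

while the runs to its other nonoptimal neighbors stay bounded. The new run is therefore $\succ$ all of them, which gives (F3). Property (F1) is inherited.

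(ii) Sliding alone produces a funnel $S'$ with the single optimal vertex $b:=b^1(t)$. The new facet is the section of $S'$ at height $s$. It is the simplex with vertices $b+(s-t)D(w,b)$, where $w$ ranges over the $n$ neighbors of $b$. The truncated polytope is simple, and these vertices form a chain by (F3). This gives (F1).

By Lemma 1, the right path of $S'$ meets the section in its greatest point under $\succeq$. As $K$ is pointed, that point is the greatest vertex of the chain. Likewise the left path meets the section in the least vertex. So the new paths are those of $S'$, shortened, and (F2) holds. Each new vertex has only one nonoptimal neighbor, so (F3) is trivial. ∎

To start the construction, choose a basis $d^1,\dots,d^{n-1}$ of $c^\perp$ inside $\operatorname{int}K$. Choose $\sigma>0$ with $d^{n-1}\pm\sigma c\succ0$. For small $\rho>0$, put

$$b^{n-1}:=a,\qquad b^i:=b^{i+1}+\rho d^i\quad(1\le i\le n-2),$$

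$$w^+:=b^1+\rho(d^{n-1}+\sigma c),\qquad w^-:=b^{n-1}-\rho(d^{n-1}-\sigma c).$$

These $n+1$ points span a simplex $S_0\subset U$ of least height $f(a)$. It is a funnel with $q=n-1$, where $F$ is the facet opposite $w^-$ and the paths are $w^+,b^1$ and $w^-,b^{n-1}$. Property (F3) holds because $w^+\succ w^-$ and these two points have equal height.

The simplex $S_0$ allows $n-2$ tilts, and each cut allows $n-1$ more. With at most $m$ facets, the number of tilts available is therefore

$$(n-2)+(n-1)(m-n-1)=N .$$

The main result says that each tilt defeats one trial.

**Theorem 4** *Let $m>n\ge2$. For every admissible method, even one that is told the optimal value, there is a program (1) on which its cost is at least $(n-1)(m-n)$.*

**Proof** Announce the optimal value $h=f(a)$. We use only tilts with $t=h$ and cuts with $s=h$, so this value never changes. We claim that for $k=0,\dots,N$ there is a funnel, obtained from $S_0$ with $k$ tilts, on which each of the first $k$ trials belongs to a path and is stopped at a vertex of that path. The case $k=0$ is trivial.

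Suppose the claim holds for some $k<N$. By Lemma 3, a further move with $s,t$ close enough to $h$ preserves the paths above the stopping vertices. It also preserves the finitely many strict inequalities (3). Taking the trials in order, we see that the method makes the same first $k$ trials and receives the same answers. In particular, its next trial $(\epsilon,\psi)$ is already determined.

Either $\psi\in\Theta$, or the center of $\psi$ lies on a path at or above a nonoptimal vertex. So the trial belongs to a path, say the right one, and continues to do so after such moves. If $q=1$, make a cut. Then make a right tilt. At $w=b^1(s)$, the left side of (3), multiplied by $s-h>0$, equals

$$(s-h)+\epsilon\langle\nabla\psi(b^1(s)),\,b^1(s)-b^2\rangle .$$

As $s\downarrow h$, this tends to $\epsilon\langle\nabla\psi(b^1),b^1-b^2\rangle$. The limit is negative by Lemma 2(i), applied before the tilt. So for $s$ close to $h$ the new trial is stopped at $b^1(s)$, which proves the claim for $k+1$.

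On the last funnel the first $N$ answers are nonoptimal, so the cost is at least $N+1$. ∎

At least half of this bound survives randomization. By a randomized admissible method we mean a random choice among admissible methods with common $\Theta$ and $\kappa$, such that the cost on each fixed program is a random variable.

**Corollary 5** *Let $m>n\ge2$ and $\delta>0$. For every randomized admissible method, even one that is told the optimal value, there is a program (1) on which its cost is at least $\frac12(n-1)(m-n)$ with probability at least $1-\delta$.*

**Proof** We may assume $N\ge2$. Repeat the preceding proof, but meet each of the first $\lfloor N/2\rfloor$ trials with both a right tilt and a left tilt, cutting whenever necessary. One tilt stops the trial, and the other does no harm if it is small. The list of moves is now the same for all methods. It has at most $2N$ entries, each with one free parameter.

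Fix these parameters in order. Consider the methods for which all parameters fixed so far were close enough to $h$. For each of them, all values of the next parameter within some distance $1/i$ of $h$ are close enough. The sets of methods for which a given $i$ suffices increase with $i$, and outer probability is continuous along increasing sequences of sets. So the parameter can be fixed at a loss of at most $\delta/(2N)$ in outer probability.

The methods that remain at the end have cost at least $\lfloor N/2\rfloor+1\ge(N+1)/2$. ∎

To see that Theorem 4 is close to the truth, we describe a parameter rule. It is finite, but we make no claim that it is efficient. Before trial $k$, let $\mathcal L_k$ consist of $\mathbb R^n$ and all nonempty intersections of affine hulls of subsets of $\{x^1,\dots,x^{k-1}\}$. For $L\in\mathcal L_k$, let $c_L$ be the projection of $c$ on the subspace parallel to $L$. Let $V_k$ consist of the values of $f$ on those $L$ with $c_L=0$, together with the optimal value if it is known.

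Given $\psi_k$, put $\Lambda_k:=\max_B\|\nabla\psi_k\|$ and choose $\epsilon_k>0$ so that

$$\epsilon_k\Lambda_k<\|c_L\|\quad(L\in\mathcal L_k,\ c_L\neq0),\qquad 2\epsilon_k\Lambda_k<|\alpha-\beta|\quad(\alpha,\beta\in V_k,\ \alpha\neq\beta). \tag{4}$$

Since $B$ has diameter 2, the answer satisfies

$$f(x^k)\le f(x)+2\epsilon_k\Lambda_k\qquad\forall x\in S. \tag{5}$$

For the analysis only, let $A_i^k$ be the affine hull of the answers before trial $k$ at which constraint $i$ is active. Let $L^k$ be the intersection of the $A_i^k$ over the constraints active at $x^k$, or $\mathbb R^n$ if there are none. Call trial $k$ **fresh** if $x^k\notin L^k$.

**Lemma 6** *At most $mn$ trials are fresh. If trial $k$ obeys (4) and is not fresh, then $f$ is constant on $L^k$ and $f(x^k)\in V_k$.*

**Proof** A fresh trial strictly enlarges some $A_i^k$. This set starts empty and stays inside a hyperplane, so it can grow at most $n$ times.

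If trial $k$ is not fresh, then $x^k\in L^k\in\mathcal L_k$. The constraints active at $x^k$ hold with equality on $L^k$, so a neighborhood of $x^k$ in $L^k$ lies in $S$. Hence $c+\epsilon_k\nabla\psi_k(x^k)$ is orthogonal to $L^k$, and $\|c_{L^k}\|\le\epsilon_k\Lambda_k$. By (4), $c_{L^k}=0$. ∎

**Theorem 7** *Let $\theta$ be differentiable and strictly convex, and let the optimal value be known. The method with $\psi_k=\theta$ and rule (4) has cost at most $mn+1$ on every program (1).*

**Proof** Some trial $k\le mn+1$ is not fresh. Then $f(x^k)$ and the optimal value both lie in $V_k$. By (4) and (5) they are equal. ∎

No bound of this kind carries over to the convex programs of [4], even in the differentiable, linearly constrained setting of [4, Theorem 4]. In the next statement $f$ is hidden along with $S$.

**Proposition 8** *Let $n=1$, $\Theta=\{\theta\}$ and $k\ge1$. Consider an admissible method that is told the optimal value and the values of $f$ and $f'$ at its answers. There are a differentiable convex $f$ and an interval $S\subseteq B$ such that the answer to $(\epsilon,\theta)$ is optimal for all small $\epsilon$, but the first $k$ answers of the method are nonoptimal.*

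**Proof** Choose $a\in(-1,1)$ with $\theta'(a)\neq0$. After a reflection we may assume $\theta'(a)<0$. Run the method for $k$ trials on $\frac12(x-a)^2$ over $[a,1]$, with optimal value $0$. By induction, every function $\psi$ it uses has $\psi'(a)<0$ and every answer exceeds $a$.

Choose $\delta>0$ with $a+\delta$ less than all $k$ answers. Let $S:=[a+\delta/2,1]$ and

$$f(x):=\begin{cases}\frac12(x-a)^2, & x\ge a+\delta,\\ \delta(x-a)-\frac12\delta^2, & x\le a+\delta.\end{cases}$$

The optimal value is still $0$. The problem is unchanged near each of the $k$ answers, so by convexity the answers are unchanged, and none is optimal. Since $f'\ge\delta$ on $S$, the function $f+\epsilon\theta$ is increasing on $S$ for all small $\epsilon$. Its minimizer is then the solution $a+\delta/2$. ∎

## 3 Finite perturbation without the optimal value

We return to the linear program (1) and withhold the optimal value. Tilts with $s=h$ and $t<h$ are now available. A right tilt of this kind keeps the whole right path and appends the segment from $b^1$ to $b^2(t)$, whose run $u(t)$ satisfies

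$$(h-t)\,u(t)\to b^1-b^2\in\operatorname{int}K\qquad(t\uparrow h). \tag{6}$$

In this section $\Theta=\{\theta\}$, and we choose the sign of $e$ so that $\theta$ pulls right. By Lemma 2 and induction, every trial on a funnel then belongs to the right path. We first note that the cost is unbounded if $\theta$ is the only function used.

**Proposition 9** *Let $n\ge2$, $m\ge n+2$ and $k\ge1$. For every method that always uses $\psi=\theta$ and is not told the optimal value, there is a program (1) on which its cost exceeds $k$.*

**Proof** At most one cut of $S_0$ gives a funnel with $q\ge2$. Run $k$ trials on it, then make a right tilt with $s=h$. By (6) and Lemma 2(i), all $k$ trials are stopped at $b^1$ when $t$ is close to $h$. Their answers are therefore unchanged, and they are now nonoptimal. ∎

Moving the center makes a finite bound possible. However, each tilt can now defeat two trials.

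**Theorem 10** *Let $m>n\ge2$. For every admissible method with $\Theta=\{\theta\}$ that is not told the optimal value, there is a program (1) on which its cost is at least $2(n-1)(m-n)-1$.*

**Proof** We use the following consequence of Lemma 2(ii).

$(*)$ Suppose the right paths of two funnels coincide from the top down to height $\ell$. If the first $k$ answers on one funnel are higher than $\ell$, they are also the first $k$ answers on the other.

Indeed, trial by trial, the two convex functions $g$ agree near the minimizer of one of them.

We claim that for $i=0,\dots,N$ there is a funnel, obtained from $S_0$ with $i$ tilts, on which the first $2i$ answers are nonoptimal. The case $i=0$ is trivial. Suppose the claim holds for some $i<N$. If $q=1$, make a cut with $t=h$ and with $s$ below the heights of those $2i$ answers. By Lemma 3(ii) and $(*)$, the answers are unchanged and remain nonoptimal. So we may assume $q\ge2$.

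If no answer on this funnel is ever optimal, the theorem is proved. Otherwise let $x^k$ be the first optimal answer. Then $k\ge2i+1$ and $x^k=\gamma(h)=b^1$. Let $(\epsilon_{k+1},\psi_{k+1})$ be the trial that the method makes after receiving $x^1,\dots,x^k$.

The point $b^1$ is not the center of $\psi_k$, since the earlier answers are nonoptimal. The point $b^2$ is not the center of $\psi_{k+1}$, since it is none of $x^1,\dots,x^k$. Lemma 2(i) therefore gives

$$\langle\nabla\psi_k(b^1),b^1-b^2\rangle<0,\qquad\langle\nabla\psi_{k+1}(b^2),b^1-b^2\rangle<0. \tag{7}$$

Make a right tilt with $s=h$. By (6) and (7), for $t$ close to $h$,

$$1+\epsilon_k\langle\nabla\psi_k(b^1),u(t)\rangle<0,\qquad 1+\epsilon_{k+1}\langle\nabla\psi_{k+1}(b^2(t)),u(t)\rangle<0 .$$

The first $k-1$ answers are unchanged by $(*)$. By the first inequality, trial $k$ is stopped at $b^1$. Its answer is thus still $b^1$, which is no longer optimal. The method then makes the trial $(\epsilon_{k+1},\psi_{k+1})$. By the second inequality, the function $g$ of this trial has negative right derivative at the new least height $t$, so its answer is also nonoptimal.

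Hence the first $k+1\ge2i+2$ answers are nonoptimal, which proves the claim. The cost on the last funnel is at least $2N+1$. ∎

We close by applying this to the proximal point algorithm

$$x^k=\operatorname*{argmin}_{x\in S}\ f(x)+\frac{\epsilon_k}2\|x-x^{k-1}\|^2,\qquad k=1,2,\dots \tag{8}$$

By [4, Theorem 5], a suitable $\epsilon_1$ solves (1) in a single step. The next result gives the price of not knowing such a value.

**Theorem 11** *Let $m>n\ge2$, $c\neq0$ and $x^0\in\mathbb R^n$. Consider all deterministic rules that choose $\epsilon_k$ in (8) from the earlier iterates, without the optimal value. The least worst-case cost $Q$ of such a rule over the programs (1) satisfies*

$$2(n-1)(m-n)-1\ \le\ Q\ \le\ 2mn+1 .$$

*In particular, $Q$ has order $mn$ for $m\ge2n$, and $Q/(2mn)\to1$ as $n$ and $m/n$ tend to infinity.*

**Proof** The lower bound is Theorem 10 with $\theta(x)=\frac12\|x-x^0\|^2$ and $\kappa=1$.

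For the upper bound, use rule (4). By Lemma 6, one of the $mn+1$ pairs of trials $(1,2),(3,4),\dots,(2mn+1,2mn+2)$ contains no fresh trial. Call it $(k,k+1)$. Trial $k$ enlarges none of the sets $A_i^k$, so $L^{k+1}\in\mathcal L_k$. By Lemma 6, both $f(x^k)$ and $f(x^{k+1})$ then lie in $V_k$. By (8) and (5),

$$\frac{\epsilon_{k+1}}2\|x^{k+1}-x^k\|^2\le f(x^k)-f(x^{k+1})\le2\epsilon_k\Lambda_k .$$

Now (4) forces $f(x^k)=f(x^{k+1})$, and hence $x^{k+1}=x^k$. The optimality condition for step $k+1$ becomes $\langle c,x-x^k\rangle\ge0$ for all $x\in S$. Thus $x^k$ solves (1), with $k\le2mn+1$. ∎
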